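\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\large\bf The Degrees of P Tensor Pairs $\{\A,\A\}$\\ Are the Square Roots of One Modulo 48}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The horizontal tensor complementarity problem (HTCP) of an even order $\mathbf P$ tensor pair is solvable because the degree of the pair is odd. We determine which degrees occur when the two tensors are equal. For each even order $m\ge4$, an integer $\kappa$ is the degree of a $\mathbf P$ tensor pair $\{\A,\A\}$ in some dimension if and only if $\kappa^2\equiv1\pmod{48}$. Thus the degrees $3$ and $5$ never occur, but $7$ does. We also prove a sharp theorem of Borsuk--Ulam type. If a continuous map from the boundary of a cross-polytope to the sphere of the same dimension has degree divisible by $2$ or $3$, then the images of two opposite facets meet. For every other degree there is a counterexample in all sufficiently large dimensions.
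\end{abstract}

\section{Introduction}
Let $\A,\B$ be real tensors of order $m$ and dimension $n$, and let $q\in\R^n$. The horizontal tensor complementarity problem HTCP$(\A,\B,q)$ asks for $x,y\in\R^n$ with
\[
x\wedge y=0,\qquad \A x^{m-1}-\B y^{m-1}=q,
\]
where $\wedge$ is the componentwise minimum. It was introduced by Yadav, Sharma and Palpandi \cite{YSP}. It contains the horizontal linear complementarity problem ($m=2$) and the tensor complementarity problem ($\A=\I$, the identity tensor).

The existence theory of \cite{YSP} rests on an integer $\deg(\A,\B)$ and on the class of $\mathbf P$ tensor pairs, which extends the $P$ pairs of matrices \cite{SG,CGT}. The main argument there uses Borsuk's theorem to show that an even order $\mathbf P$ tensor pair has odd degree, so that its HTCP is solvable for every $q$. Degree theory has also been applied to $Z$-tensors \cite{GLQX} and to the extended HTCP \cite{SV}. These works use the nonvanishing of a degree. They do not determine the values it can take on $\mathbf P$ tensor pairs.

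In the two classical cases the value is $\pm1$, for a common reason. A $P$ pair of matrices $\{A,B\}$ can be moved along a segment of $P$ pairs to $\{A,A\}$, and an even order $\mathbf P$ tensor pair $\{\I,\B\}$ can be moved in the same way to $\{\I,\I\}$. In both cases the pair with equal members is trivial. Indeed, $\{A,A\}$ is a $P$ pair exactly when $A$ is nonsingular. What happens to this base case for a general tensor? Is its degree always $\pm1$, or can it be any odd number?

We show that neither is true. For each even $m\ge4$, the degrees of the $\mathbf P$ tensor pairs $\{\A,\A\}$ of order $m$, taken over all dimensions, are exactly
\[
\pm1,\ \pm7,\ \pm17,\ \pm23,\ \pm25,\ \pm31,\ \dots,
\]
the solutions of $\kappa^2\equiv1\pmod{48}$. The reason is geometric. The pair $\{\A,\A\}$ is a $\mathbf P$ tensor pair exactly when $x\mapsto\A x^{m-1}$ induces a map to the unit sphere under which opposite facets of the cross-polytope have disjoint images. We prove that the degrees of continuous maps with this property are exactly the integers coprime to $6$. For odd maps, and so for tensors, there is exactly one further obstruction, namely $\kappa\equiv\pm1\pmod8$.

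The exclusion of even degrees is the classical part of this statement. For general polytopes and Euclidean targets, coincidences on opposite faces were studied by Bajm\'oczy and B\'ar\'any \cite{BB}. The closest earlier work that we know asks which odd values the linking and winding numbers of almost embeddings can take; see Karasev and Skopenkov \cite{KS} and Garaev \cite{Gar}. We borrow three ideas. Obtaining an obstruction from a symmetry of odd prime order goes back, in this area, to B\'ar\'any, Shlosman and Sz\H{u}cs \cite{BSS}. Removing intersections by means of a bordism is the method of Hatcher and Quinn \cite{HQ}; compare the work of Mabillard and Wagner \cite{MW} on Tverberg-type problems. Our passage to order four adapts the degree reduction identity of Bass, Connell and Wright \cite{BCW}.

The step that makes the obstructions complete is the following. By adding variables, we force any two pairs of points that could violate the $\mathbf P$ property at the same nondegenerate level to share a point. A graph in which any two edges meet is a star or a triangle. Stars cause no obstruction, so the whole problem is decided on the space of triangles.

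The paper is arranged as follows. Section 2 contains definitions and standard tools. Section 3 states the two theorems. We study triangles in Subsection 3.1 and derive the congruences in Subsection 3.2. We construct continuous maps in Subsection 3.3 and tensors in Subsection 3.4. Subsection 3.5 gives a consequence for the HTCP.

\section{Preliminaries}
We use the following notation.
\begin{itemize}
\item[(i)] $|x|$ is the Euclidean norm, $S^{n-1}$ is the unit sphere of $\R^n$, and $x*y$ is the componentwise product.
\item[(ii)] $T(m,n)$ is the set of real tensors of order $m$ and dimension $n$. The maps $x\mapsto\A x^{m-1}$ with $\A\in T(m,n)$ are exactly the maps $\R^n\to\R^n$ whose components are forms of degree $m-1$. For $m=4$ we call them \emph{cubic maps}.
\item[(iii)] $\Diamond^n=\{x\in\R^n:\sum_i|x_i|\le1\}$ is the cross-polytope.
\item[(iv)] Vectors $x,y$ are \emph{opposite} if $x*y\le0$ and $(x,y)\ne(0,0)$. In that case $x\ne y$ and $|x|,|y|\le|x-y|$. Two points of $\partial\Diamond^n$ are opposite exactly when they lie in a pair of opposite closed facets.
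\end{itemize}

\begin{definition}[\cite{YSP}]
For $\A,\B\in T(m,n)$, the pair $\{\A,\B\}$ is a $\mathbf P$ \emph{tensor pair} if $\A x^{m-1}\ne\B y^{m-1}$ for all opposite $x,y$. Its degree $\deg(\A,\B)$ is the local degree at the origin of
\[
(x,y)\mapsto(x\wedge y,\ \A x^{m-1}-\B y^{m-1}).
\]
\end{definition}

\subsection{Degree theory}
If $f:\R^n\to\R^n$ is continuous and $f^{-1}(0)=\{0\}$, then $\deg f$ denotes its local degree at $0$. This is the degree of $f/|f|$ on $S^{n-1}$. We use these properties.
\begin{itemize}
\item[(D1)] The degree is constant along homotopies that vanish only at $0$. It is multiplicative under Cartesian products and compositions. A homeomorphism has degree $\pm1$.
\item[(D2)] An odd map $S^{n-1}\to S^{n-1}$ has odd degree (Borsuk).
\item[(D3)] For $n\ge2$, two odd maps $S^{n-1}\to S^{n-1}$ of equal degree are homotopic through odd maps (the equivariant Hopf theorem, \cite[Section II.4]{tD}).
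\end{itemize}

\subsection{Obstruction theory}
Besides transversality and general position \cite{Hir}, we need two standard facts \cite{Ste}.
\begin{itemize}
\item[(O1)] Consider a fibre bundle with simply connected fibre $F$ over a finite complex $Z$. A section over a subcomplex $Z_0$ extends to $Z$ if the groups $H^{j+1}(Z,Z_0;\pi_jF)$, with local coefficients, vanish for all $j\ge2$.
\item[(O2)] Let two real vector bundles of equal rank at least $3$ over a compact surface $B$ be identified over $\partial B$. The identification extends over $B$ if and only if the relative Stiefel--Whitney classes $\mathsf w_1,\mathsf w_2\in H^*(B,\partial B;\Z/2)$ of their difference vanish.
\end{itemize}

\section{P tensor pairs with equal tensors}
\begin{definition}
A continuous map $f:\R^n\to\R^n$, positively homogeneous of some positive degree, is \emph{separating} if $f(x)\ne f(y)$ for all opposite $x,y$.
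\end{definition}

Opposite vectors can be rescaled independently. Hence $f$ is separating if and only if $f^{-1}(0)=\{0\}$ and $f/|f|$ sends opposite facets of $\Diamond^n$ to disjoint sets. In particular, multiplying by a power of $|x|$ changes the degree of homogeneity and keeps the property. The property is also kept by a reflection of the target, which reverses the sign of $\deg f$, and by Cartesian products of maps with the same degree of homogeneity.

\begin{prop}\label{basic}
Let $\A\in T(m,n)$ and $f(x)=\A x^{m-1}$. Then $\{\A,\A\}$ is a $\mathbf P$ tensor pair if and only if $f$ is separating. In that case $m$ is even, $f$ is odd, and $\deg(\A,\A)=(-1)^n\deg f$.
\end{prop}
\begin{proof}
The equivalence is the definition. If $m$ were odd, then $f(x)=f(-x)$. For the degree we use the homotopy of \cite{YSP},
\[
\big(ty+(1-t)(x\wedge y),\ f(x)-(1-t)f(y)\big),\qquad 0\le t\le1.
\]
At a zero with $t<1$, the first block gives $x*y\le0$, and the second gives $f(x)=f((1-t)^{1/(m-1)}y)$. So $x=y=0$. At $t=1$ the map is $(y,f(x))$, which has degree $(-1)^n\deg f$.
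\end{proof}

Our results are the following.

\begin{theorem}\label{main}
Let $m\ge4$ be even and let $\kappa\in\Z$. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] For some $n$ and some $\A\in T(m,n)$, $\{\A,\A\}$ is a $\mathbf P$ tensor pair of degree $\kappa$.
\item[\rm(ii)] Such a tensor exists for all sufficiently large $n$.
\item[\rm(iii)] $\kappa^2\equiv1\pmod{48}$, that is, $\kappa\equiv\pm1$ or $\pm7\pmod{24}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{top}
If a continuous map $\partial\Diamond^n\to S^{n-1}$ has degree divisible by $2$ or $3$, then the images of some two opposite facets meet. If $\gcd(\kappa,6)=1$, then for all sufficiently large $n$ there is a continuous map $\partial\Diamond^n\to S^{n-1}$ of degree $\kappa$ under which every two opposite facets have disjoint images.
\end{theorem}

\subsection{Triple points of odd maps}
Fix $k\ge4$. Put
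\[
V=\{v\in(\R^k)^3:v_1+v_2+v_3=0\},\qquad Q=(S^{k-1})^3,
\]
and let $\Delta\subset Q$ be the diagonal $\{(b,b,b)\}$. Let $\Omega$ be the set of unit vectors $w\in V$ with $w_1,w_2$ linearly independent. We regard $\Omega$ as the space of nondegenerate triangles $(u_1,u_2,u_3)$, up to translation and positive scaling, with sides
\[
w_1=u_2-u_3,\qquad w_2=u_3-u_1,\qquad w_3=u_1-u_2.
\]
It is a manifold of dimension $2k-1$. It is homotopy equivalent to the Stiefel manifold of $2$-frames in $\R^k$, so it is simply connected. The space $Q\setminus\Delta$ is $2$-connected, because $Q$ is $2$-connected and $\Delta$ has codimension $2k-2\ge6$.

Let $\Gamma_1=\mathfrak S_3$ be the symmetric group, and let $\Gamma_2=\mathfrak S_3\times\{\pm1\}\supset\Gamma_1$. An element $(\pi,\varepsilon)$ acts on triples of vectors by permuting them by $\pi$ and multiplying them by $\varepsilon\sgn\pi$. On triangles this relabels the vertices and multiplies them by $\varepsilon$. The action is free on $\Omega$ and preserves $\Delta$.

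Let $\Gamma$ be $\Gamma_1$ or $\Gamma_2$, and put $N=\Omega/\Gamma$. Then $\pi_1N=\Gamma$, and equivariant maps $\Omega\to Q$ are the sections of a bundle over $N$ with fibre $Q$. A \emph{triple point} of such a map is a point sent to $\Delta$. An equivariant homotopy is \emph{admissible} if its triple points form a compact subset of $\Omega\times[0,1]$.

We extend each odd map $\varphi:S^{k-1}\to S^{k-1}$ to nonzero vectors by $\varphi(v)=\varphi(v/|v|)$. It defines an equivariant map
\[
a_\varphi(w)=\big(\varphi(w_1),\varphi(w_2),\varphi(w_3)\big).
\]
A homotopy of odd maps $\varphi_s$ gives an admissible homotopy $a_{\varphi_s}$. Indeed, nearly antipodal vectors have different images under $\varphi_s$, uniformly in $s$. So the angles of the triangles that are triple points are bounded away from zero.

For odd $\kappa>0$, write $\R^k=\CC\times\R^{k-2}$ and put $\varphi^{(\kappa)}(re^{i\vartheta},t)=(re^{i\kappa\vartheta},t)$ on $S^{k-1}$. This is an odd map of degree $\kappa$.

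\begin{lemma}\label{model}
The map $a_{\varphi^{(\kappa)}}$ is smooth and transverse to $\Delta$ near its triple points. Their image $M\subset N$ is a finite union of circles.
\begin{itemize}
\item[\rm(i)] If $3\nmid\kappa$, there are $(\kappa^2-1)/24$ circles. Each represents the identity of $\pi_1N$ if $\Gamma=\Gamma_1$, and the element $-1$ if $\Gamma=\Gamma_2$.
\item[\rm(ii)] If $3\mid\kappa$ and $\Gamma=\Gamma_1$, one circle represents a $3$-cycle and the others represent the identity.
\end{itemize}
\end{lemma}
\begin{proof}
Write $w_j=(z_j,t_j)$. At a triple point the vectors $t_j/|w_j|$ are equal. Since $\sum t_j=0$, they vanish. Thus the triple points are the triangles in $\CC$ whose exterior angles are $2\pi p_j/\kappa$, with integers $p_j$ satisfying
\[
p_1+p_2+p_3=\kappa,\qquad 1\le p_j\le(\kappa-1)/2.
\]
There are $(\kappa^2-1)/8$ such ordered triples and two orientations. This gives $(\kappa^2-1)/4$ circles in $\Omega$, each an orbit of the rotations of $\CC$.

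The three arguments of the $z_j$ are local coordinates on the planar triangles, and the map multiplies them by $\kappa$. In the remaining directions the derivative is $(t_j)\mapsto(t_j/|w_j|)$. This is an isomorphism from the triples with sum zero onto the triples modulo the diagonal. Transversality follows.

The element $-1$ acts on each circle by a half turn. An odd permutation reverses the orientation of a planar triangle, so it preserves no circle. A $3$-cycle preserves a circle exactly when $p_1=p_2=p_3$. This happens only if $3\mid\kappa$, and then for two circles, which a transposition exchanges. Both statements follow.
\end{proof}

\begin{prop}\label{triple}
Let $\varphi:S^{k-1}\to S^{k-1}$ be odd of degree $\kappa$. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] An admissible $\Gamma$-equivariant homotopy joins $a_\varphi$ to a map without triple points.
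\item[\rm(ii)] There is such a homotopy that is constant outside a compact subset of $\Omega$.
\item[\rm(iii)] $\kappa^2\equiv1\pmod{4|\Gamma|}$. The modulus is $24$ for $\Gamma_1$ and $48$ for $\Gamma_2$.
\end{itemize}
\end{prop}
\begin{proof}
After composing $\varphi$ with a reflection, we may assume $\kappa>0$. By (D3) there is a homotopy $\varphi_s$ of odd maps from $\varphi$ to $\varphi^{(\kappa)}$.

We first compute a bundle. Let $W=\{t\in\R^3:\sum t_j=0\}$, on which $\mathfrak S_3$ acts by permutations and $-1$ acts trivially. We also write $W$ for the associated plane bundle over $N$. Its orientation character is $\sgn$. The normal space $\nu$ of $\Delta$ in $Q$ at $(b,b,b)$ is $\{v\in V:v_j\perp b\text{ for all }j\}$. Its orthogonal complement in $V$ is identified equivariantly with $W$ by $t\mapsto(t_1b,t_2b,t_3b)$. Also $T\Omega\oplus\R=V$. Hence, over $(\Omega\times\Delta)/\Gamma$,
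\begin{equation}\label{bundle}
TN\oplus\R\cong\nu\oplus W.
\end{equation}

(i)$\Rightarrow$(iii): Join the given homotopy to $a_{\varphi_s}$, and make the result transverse to $\Delta$ near its compact set of triple points, keeping the ends fixed. We obtain a compact surface $B\subset N\times[0,1]$ with boundary $M$ and with normal bundle pulled back from $\nu$. By \eqref{bundle}, the orientation character of $B$ is $\sgn$. So $M$, with suitable orientations of its circles, is a boundary in homology with coefficients $\Z$ twisted by $\sgn$.

Take $\Gamma=\Gamma_1$. The first coordinate of $\mathfrak S_3=\Z/3\rtimes\Z/2$ is a $1$-cocycle with values in $\Z/3$ twisted by $\sgn$, and it is nonzero on the $3$-cycles. It must vanish on $M$. By Lemma \ref{model}(ii), $3\nmid\kappa$. As $\kappa$ is odd, $\kappa^2\equiv1\pmod{24}$.

If $\Gamma=\Gamma_2$, the homotopy is also $\Gamma_1$-equivariant, so $3\nmid\kappa$. The projection $\Gamma_2\to\{\pm1\}$ defines a class in $H^1(N;\Z/2)$ that is nonzero on each circle of $M$. Since $M$ bounds, the number $(\kappa^2-1)/24$ of circles is even.

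(iii)$\Rightarrow$(ii): Let $\chi:\Omega\to[0,1]$ be continuous, invariant, compactly supported, and equal to $1$ near all triple points of all the maps $a_{\varphi_s}$. The homotopy $w\mapsto a_{\varphi_{s\chi(w)}}(w)$ has compact support. It ends in a section $a$ that equals $a_{\varphi^{(\kappa)}}$ near $M$ and has no other triple points. We remove $M$ in two steps, following the method of \cite{HQ}.

\emph{Step 1.} We find a compact surface $B\subset N\times[0,1)$ with $\partial B=B\cap(N\times\{0\})=M$, a section $\beta$ over $B$ of the bundle with fibre $\Delta$ that extends $a|_M$, and an isomorphism of the normal bundle $\nu_B$ with $\beta^*\nu$ that extends the derivative of $a$.

By general position, any surface mapped to $N$ with boundary $M$ can be embedded in this way, as a product near its boundary. The section $\beta$ exists because $\Delta$ is simply connected. By \eqref{bundle}, the virtual bundle $\nu_B-\beta^*\nu$ equals $W-TB$. So only the two classes in (O2) need attention.

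If $\Gamma=\Gamma_1$, fill each circle by a disc. The relative class $\mathsf w_1$ is then zero. If $\Gamma=\Gamma_2$, group the circles in pairs and lift them to $\Omega/\{\pm1\}$. There $W$ is trivial, so \eqref{bundle} and the derivative of $a$ orient each circle. With either orientation, each circle represents the nontrivial element of $\pi_1(\Omega/\{\pm1\})=\Z/2$. Hence each pair is the oriented boundary of a mapped annulus, and again the relative class $\mathsf w_1$ is zero.

To correct $\mathsf w_2$, take a map $\R P^2\to N$ that sends the generator of the fundamental group to a transposition. Let $\alpha$ generate $H^1(\R P^2;\Z/2)$. The total Stiefel--Whitney class of $W-T\R P^2$ is
\[
(1+\alpha)(1+\alpha)^{-3}=1+\alpha^2.
\]
A connected sum with this $\R P^2$ therefore keeps $\mathsf w_1=0$ and changes $\mathsf w_2$ on one component of $B$. We do this on each component where $\mathsf w_2\ne0$. Now (O2) gives the isomorphism.

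\emph{Step 2.} Choose a compact submanifold $N_0\subset N$ of codimension zero whose interior contains the projection of $B$. Put
\[
Z=N_0\times[0,1],\qquad Z_0=(N_0\times\{0\})\cup(\partial N_0\times[0,1]),
\]
and define a section over $Z_0$ by $a$. A section close to $\Delta$ is given by a point of $\Delta$ and a normal vector. So the data of Step 1 extend our section to a closed tubular neighbourhood $U$ of $B$, with triple points exactly on $B$.

It remains to extend it over the closure of $Z\setminus U$ with values in $Q\setminus\Delta$. By excision, and because $Z$ deformation retracts onto $Z_0$, the groups in (O1) are
\[
H^{j+1}\big(Z,Z_0\cup U;\pi_j(Q\setminus\Delta)\big)\cong H^j\big(B,\partial B;\pi_j(Q\setminus\Delta)\big).
\]
They vanish for $j=2$ since $Q\setminus\Delta$ is $2$-connected, and for $j>2$ since $B$ is a surface. The extension, continued as a constant homotopy outside $N_0$, proves (ii).

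The implication (ii)$\Rightarrow$(i) is clear.
\end{proof}

\subsection{Necessity of the congruences}
The link with complementarity is that every triangle has a translate whose vertices satisfy $u_i*u_j\le0$ for all $i\ne j$. It is obtained by subtracting the componentwise median of the three vertices.

\begin{prop}\label{nec}
If $f$ is separating and $\kappa=\deg f$, then $\kappa^2\equiv1\pmod{24}$. If $f$ is also odd, then $\kappa^2\equiv1\pmod{48}$.
\end{prop}
\begin{proof}
We may assume that $f$ is homogeneous of degree one. After taking a product with an identity map, it is defined on $\R^k$ with $k\ge4$. For opposite $x,y$ and $s\in[0,1]$, put
\[
h_s(x,y)=f\Big((1-s)x+\frac s2(x-y)\Big)-f\Big((1-s)y-\frac s2(x-y)\Big).
\]
The two arguments are opposite, so $h_s(x,y)\ne0$. We have $h_s(y,x)=-h_s(x,y)$. If $f$ is odd, we also have $h_s(-x,-y)=-h_s(x,y)$.

Let $\varphi(v)$ be the direction of $f(v)-f(-v)$. This map is odd, and the homotopy $f(v)-f(-tv)$, $0\le t\le1$, shows that it has degree $\kappa$. The direction of $h_1(x,y)$ is $\varphi(x-y)$.

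Represent $w\in\Omega$ by vertices with componentwise median zero. Let $a^s(w)\in Q$ consist of the directions of
\[
h_s(u_2,u_3),\qquad h_s(u_3,u_1),\qquad h_s(u_1,u_2).
\]
This homotopy is $\Gamma_1$-equivariant, and it is $\Gamma_2$-equivariant if $f$ is odd. We have $a^1=a_\varphi$. At $s=0$ the three vectors have sum zero, so $a^0$ has no triple points.

By Proposition \ref{triple}, it remains to check admissibility. Suppose that a sequence of triple points converges to a degenerate triangle, with parameters converging to $s$. The limit has vertices $u_j=t_jv$, where $v\ne0$ and the $t_j$ have median zero and are not all equal. The convex cone
\[
K=\{\alpha f(v)-\beta f(-v):\alpha,\beta\ge0\}
\]
satisfies $K\cap(-K)=\{0\}$, because $f$ is separating. If $t_i>t_j$, then $h_s(u_i,u_j)\in K\setminus\{0\}$. Among the three cyclic differences of the $t_j$, one is positive and one is negative. The two corresponding directions lie in $K$ and in $-K$. By continuity they are equal, a contradiction.
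\end{proof}

\begin{example}
The maps $z\mapsto z^3$ and $z\mapsto z^5$ on $\CC=\R^2$ are given by tensors of orders $4$ and $6$ that have no nontrivial real zero. Neither can be turned into a $\mathbf P$ tensor pair $\{\A,\A\}$ by adding an identity block of any size and changing linear coordinates in the source and the target. These operations keep the degree up to sign, and $3^2,5^2\not\equiv1\pmod{48}$.
\end{example}

\subsection{Separating maps of prescribed degree}
We start from a cubic map of the right degree, which need not be separating.

\begin{lemma}\label{seed}
For every odd $\kappa>0$ there are $k\ge4$ and a cubic map $\Phi:\R^k\to\R^k$ with $\Phi^{-1}(0)=\{0\}$ and $\deg\Phi=\kappa$.
\end{lemma}
\begin{proof}
Take $k=2j\ge4$ with $3^j\ge\kappa$. The maps $\Phi_0(x)=|x|^2x$ and $\Phi_1(z)=(z_1^3,\dots,z_j^3)$ on $\CC^j$ have degrees $1$ and $3^j$. Consider $(1-t)\Phi_0+t\Phi_1+E$, where $E$ is a small cubic map. The values of a cubic map at two independent vectors can be prescribed freely. By parametric transversality, for almost every $E$ the zeros in $[0,1]\times S^{k-1}$ are nondegenerate, hence finite in number. For almost every $E$, also, no $t$ has two independent zeros, since this imposes $2k$ conditions on $2k-1$ variables. So the degree changes by at most $2$ at each exceptional $t$. By (D2), it takes every odd value from $1$ to $3^j$.
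\end{proof}

Fix $\Gamma\in\{\Gamma_1,\Gamma_2\}$ and $\kappa>0$ with $\kappa^2\equiv1\pmod{4|\Gamma|}$. Take $\Phi$ from Lemma \ref{seed}, and put $\varphi=\Phi/|\Phi|$.

Suppose that we add to a map a variable $\xi$ and a component $g(x)-\xi$. If the new component has the same value at opposite points $(x,\xi)$ and $(y,\xi')$, then $\xi\xi'\le0$ forces this value to lie between $g(x)$ and $g(y)$. We first impose countably many such conditions, and later keep finitely many.

Let $\ell_1,\ell_2,\dots$ list the rational linear forms on $\R^k$. Let $g_1,g_2,\dots$ list the rational cubic forms in $x\in\R^k$ and in variables $\sigma_1,\sigma_2,\dots$, each form involving finitely many of them.

\begin{definition}
An \emph{edge} is a triple $(x,y,\theta)$, where $x,y\in\R^k$ are opposite and $\theta=(\sigma,\tau)$ is a pair of real sequences such that, for all $i$ and $j$,
\begin{equation}\label{edge}
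(\ell_i(x)-\sigma_i)(\ell_i(y)-\sigma_i)\le0,\qquad
(g_j(x,\sigma)-\tau_j)(g_j(y,\sigma)-\tau_j)\le0.
\end{equation}
For fixed $\theta$, the pairs $\{x,y\}$ with this property form a graph $\G_\theta$ on $\R^k$.
\end{definition}

Give the set $\E$ of edges the product topology. A real number $\lambda\ne0$ acts on $\E$ by $(x,y,\sigma,\tau)\mapsto(\lambda x,\lambda y,\lambda\sigma,\lambda^3\tau)$. The subset $\E_1$ where $|x-y|=1$ is compact and metrizable. If $\sigma\ne0$, then \eqref{edge} already excludes $x=y=0$.

\begin{lemma}\label{star}
If $\sigma=0$, then $0$ lies on the segment $[x,y]$ for every edge $\{x,y\}$ of $\G_\theta$. If $\sigma\ne0$, then the edges of $\G_\theta$ either all contain one vertex or form a single triangle.
\end{lemma}
\begin{proof}
If $\sigma=0$, then $\ell(x)\ell(y)\le0$ for every linear form $\ell$, which gives the first claim. Now let $\sigma\ne0$. The polynomials $g_j(\cdot,\sigma)$ are then dense among the polynomials of degree at most $3$. Such polynomials take arbitrary values at four distinct points. If two edges were disjoint, some $g_j(\cdot,\sigma)$ would be negative at both ends of one and positive at both ends of the other. Then $\tau_j$ would be both negative and positive. So any two edges share a vertex, and the second claim follows.
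\end{proof}

Next we prescribe a direction on each edge. This is the only place where the congruence is used.

\begin{lemma}\label{psi}
There is a continuous map $\psi:\E\to S^{k-1}$, invariant under positive scaling, with these properties.
\begin{itemize}
\item[\rm(i)] $\psi(y,x,\theta)=-\psi(x,y,\theta)$. If $\Gamma=\Gamma_2$, also $\psi(-x,-y,-\theta)=-\psi(x,y,\theta)$.
\item[\rm(ii)] $\psi(x,y,\theta)=\varphi(x-y)$ when $\sigma=0$.
\item[\rm(iii)] If $\sigma\ne0$ and $x,y,z$ form a triangle of $\G_\theta$, then $\psi(y,z,\theta)$, $\psi(z,x,\theta)$ and $\psi(x,y,\theta)$ are not all equal.
\end{itemize}
\end{lemma}
\begin{proof}
Let $a^s$ be the homotopy of Proposition \ref{triple}(ii). Thus $a^0=a_\varphi$, the map $a^1$ has no triple points, and $a^s=a_\varphi$ outside an invariant compact set $K\subset\Omega$. For $x\ne y$, let $b^s(x,y,z)$ be the third component of $a^s$ at the triangle $(x,y,z)$. If the three points are collinear, let it be $\varphi(x-y)$. This function is continuous. By equivariance it changes sign when $x,y$ are exchanged, and
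\[
a^s=\big(b^s(y,z,x),\ b^s(z,x,y),\ b^s(x,y,z)\big).
\]
Choose $\mu\in(0,\frac12)$ so small that the following holds. If one side of a triangle is shorter than $\mu$ times the longest side, then the triangle is not in $K$, and $\varphi$ takes different values on its other two sides. This is possible since those two side vectors are nearly antipodal.

Consider the compact set of $(x,y,z,\theta)$ such that $|x-y|=1$, $|z|\le1/\mu$, and each of the three pairs among $x,y,z$ has a nonpositive componentwise product and satisfies \eqref{edge}. Let $\E'$ be the union of its projection to $\E_1$ with the set $\E_1\cap\{\sigma=0\}$. We apply Lemma \ref{star}. If $\sigma\ne0$, then $z$ is determined by $(x,y,\theta)$. If $\sigma=0$, the three points are collinear and $b^s=\varphi(x-y)$. By compactness, $b^s$ therefore descends to a continuous homotopy on $\E'$, which we take to be constant where $\sigma=0$.

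Together with $\varphi(x-y)$ on $\E_1\times\{0\}$, this extends by Tietze's theorem to a map $H:\E_1\times[0,1]\to\R^k$. By averaging, we may assume that $H$ has the symmetries in (i). It has no zeros on $U\times[0,1]$ for some neighbourhood $U$ of $\E'$. Take a continuous function $\chi:\E_1\to[0,1]$, invariant under these symmetries, supported in $U$, and equal to $1$ on $\E'$. Let $\psi(e)$ be the direction of $H(e,\chi(e))$, and extend it to $\E$ by scaling. Then (i) and (ii) hold.

For (iii), let $D$ be the length of the longest side. All three vertices have norm at most $D$. So $\psi=b^1$ on every side of length at least $\mu D$. Suppose that all three sides are this long. If the triangle is nondegenerate, the three values are those of $a^1$. If it is degenerate, two of them are antipodal. Otherwise exactly one side is shorter than $\mu D$, and the other two values differ by the choice of $\mu$.
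\end{proof}

\begin{lemma}\label{corr}
There are an integer $J$ and constants $c,\eta>0$ such that, with $\rho=|(\sigma_1,\dots,\sigma_J)|$, the following hold.
\begin{itemize}
\item[\rm(i)] $|\Phi(x)-\Phi(y)|\ge c|x-y|^3$ on every edge with $\rho\le\eta|x-y|$.
\item[\rm(ii)] There is a bounded continuous map $C(x,\theta)\in\R^k$, defined for $\rho=1$ and depending on finitely many coordinates, such that
\[
\Phi(x)+C(x,\theta)\ne\Phi(y)+C(y,\theta)
\]
on every edge with $\rho=1$. If $\Gamma=\Gamma_2$, then $C(-x,-\theta)=-C(x,\theta)$.
\end{itemize}
\end{lemma}
\begin{proof}
Call a map $G:\R^k\to\R^k$ \emph{good} on an edge if
\[
\langle G(x)-G(y),\psi(x,y,\theta)\rangle>0.
\]
This condition is convex in $G$. If $\sigma=0$, then $x=\alpha v$ and $y=-\beta v$ with $\alpha,\beta\ge0$. Hence $\Phi(x)-\Phi(y)=(\alpha^3+\beta^3)\Phi(v)$, and $\Phi$ is good. By compactness of $\E_1$ there are $J,\eta,c$ with
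\begin{equation}\label{far}
\langle\Phi(x)-\Phi(y),\psi(x,y,\theta)\rangle\ge c|x-y|^3\qquad\text{if }\rho\le\eta|x-y|.
\end{equation}
This proves (i). From now on $\rho=1$.

For each $\theta$ we find a compactly supported continuous $C_\theta:\R^k\to\R^k$ such that $\Phi+C_\theta$ is good on all edges of $\G_\theta$. By Lemma \ref{star} there are two cases.

\emph{Case 1.} All edges contain a vertex $v$. Its neighbours form a closed set that does not contain $v$. Let $\chi\ge0$ be a compactly supported continuous function equal to $1$ for $|u|\le1/\eta$. Put $C_\theta(v)=0$ and $C_\theta(u)=\Lambda\chi(u)\psi(u,v,\theta)$ at the neighbours $u$, and extend $C_\theta$ continuously with compact support. If $|u-v|\ge1/\eta$, goodness follows from \eqref{far}. For the other neighbours, which satisfy $|u|\le1/\eta$, it holds when $\Lambda$ is large.

\emph{Case 2.} The edges form a triangle. Let $\psi_1,\psi_2,\psi_3$ be the three unit vectors in Lemma \ref{psi}(iii). We need $v\in V$ with $\langle v_j,\psi_j\rangle>0$ for $j=1,2,3$. If there were none, Gordan's theorem would give $\lambda_j\ge0$, not all zero, with $\lambda_1\psi_1=\lambda_2\psi_2=\lambda_3\psi_3$. Then the $\psi_j$ would be equal. So $v$ exists, and we choose $C_\theta$ so that the differences of $\Phi+C_\theta$ along the three sides are the $v_j$.

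The same map $\Phi+C_\theta$ is good on all edges of $\G_{\theta'}$ for $\theta'$ in a neighbourhood $U_\theta$ of $\theta$. Otherwise there would be edges $(x_i,y_i,\theta_i)$ with $\theta_i\to\theta$ on which it is not good. By \eqref{far} and the boundedness of $C_\theta$, the points $x_i,y_i$ are bounded. A subsequence then converges to an edge of $\G_\theta$ on which the map is not good, a contradiction. We may take $U_\theta$ to be defined by finitely many coordinates.

Let $\Theta$ be the set of $\theta$ with $\rho=1$ for which $\G_\theta$ has an edge of length at most $1/\eta$. It is compact. Cover it by finitely many sets $U_{\theta_i}$. Choose continuous functions $\lambda_i\ge0$ of finitely many coordinates, vanishing outside $U_{\theta_i}$, with $\sum\lambda_i\le1$ everywhere and $\sum\lambda_i=1$ on $\Theta$. Put
\[
C(x,\theta)=\sum_i\lambda_i(\theta)C_{\theta_i}(x).
\]
For $\theta\notin\Theta$, the map $\Phi$ itself is good on all edges of $\G_\theta$. So, by convexity, $\Phi+C(\cdot,\theta)$ is good on every edge with $\rho=1$. If $\Gamma=\Gamma_2$, replace $C$ by $\frac12(C(x,\theta)-C(-x,-\theta))$. Goodness is kept, by Lemma \ref{psi}(i).
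\end{proof}

We now return to finite dimension.

\begin{definition}
A \emph{tower} consists of variables $X=(x,a_1,\dots,a_r)$, with $x\in\R^k$, and cubic forms $T=(T_1,\dots,T_r)$. Each $T_j$ involves only $x,a_1,\dots,a_j$ and is a bijective function of $a_j$ when the other variables are fixed. A \emph{collision} is a pair of opposite vectors $X,Y$ with $T(X)=T(Y)$. We write $x,y$ for their first blocks, and $\delta h=h(X)-h(Y)$ for any function $h$.
\end{definition}

The map $X\mapsto(x,T(X))$ is a continuous bijection, hence a homeomorphism by invariance of domain. So $x\ne y$ in a collision, and deleting the last variables gives a collision of the shorter tower. By compactness and homogeneity, $|X|$ and $|Y|$ are at most a constant times $|x-y|$ on collisions.

Choose finite initial segments of the $\sigma_i$ and the $\tau_j$. They should include $\sigma_1,\dots,\sigma_J$, all coordinates on which $C$ depends, and every $\sigma_i$ that occurs in a chosen $g_j$. The \emph{basic tower} has variables $x,\xi_i,\zeta_j$ and forms $\sigma_i^3,\tau_j$, where now
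\[
\sigma_i=\ell_i(x)-\xi_i,\qquad \tau_j=g_j(x,\sigma)-\zeta_j^3.
\]
In a collision, $X$ and $Y$ have the same $\sigma_i$ and $\tau_j$, and these satisfy \eqref{edge}. We can choose the remaining $\sigma_i$, and then the remaining $\tau_j$, so that \eqref{edge} holds. Thus every collision gives an edge, and Lemma \ref{corr} applies to it. We regard $\rho$ and $C$ as functions of $X$.

\begin{lemma}\label{tower}
Let a tower extend the basic tower. Let $H(X)\in\R^k$ be continuous, positively homogeneous of degree $3$, and zero where $\rho=0$. If $\delta(\Phi+H)\ne0$ on all collisions, then $f(X)=(\Phi(x)+H(X),T(X))$ is separating and has degree $\pm\kappa$.
\end{lemma}
\begin{proof}
The first claim is immediate. At a zero of $(\Phi+tH,T)$ we have $\rho=0$, so $x=0$ and then $X=0$. Thus $\deg f=\deg(\Phi,T)$. The last map is the composition of $\Phi\times\mathrm{id}$ with the homeomorphism $X\mapsto(x,T(X))$.
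\end{proof}

\begin{proof}[Proof of Theorem \ref{top}]
The conditions $\gcd(\kappa,6)=1$ and $\kappa^2\equiv1\pmod{24}$ are equivalent. The first assertion follows by applying Proposition \ref{nec} to the homogeneous extension of the map. For the second, take $\Gamma=\Gamma_1$ and the basic tower for $|\kappa|$. Put $H(X)=\rho^3C(X/\rho)$ for $\rho>0$, and $H(X)=0$ for $\rho=0$. This map is continuous because $C$ is bounded. Lemmas \ref{corr} and \ref{tower} give a separating map of degree $\pm\kappa$. A reflection corrects the sign, and products with $t\mapsto t^3$ give all larger dimensions.
\end{proof}

\subsection{Tensors of order four}
Now let $\Gamma=\Gamma_2$. We replace the continuous correction $H$ by a cubic one. The only operation needed is to add to a tower a variable $a$ and the form
\begin{equation}\label{step}
\rho^2a+\varepsilon a^3-g(X),
\end{equation}
where $\varepsilon>0$ and $g$ is a cubic form in the earlier variables. We call $g$ the \emph{input} of $a$.

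In a collision the two values of $a$ have nonpositive product. So both are at most $|\delta a|$ in absolute value. Also $\delta(a^3)$ has the sign of $\delta a$, with $\frac14|\delta a|^3\le|\delta(a^3)|\le|\delta a|^3$. When $\rho=1$ we have $\delta a+\varepsilon\delta(a^3)=\delta g$, and therefore
\begin{equation}\label{est}
|\delta a|\le|\delta g|,\qquad
|\delta a-\delta g|\le\varepsilon|\delta g|^3,\qquad
|\delta a|\le(4|\delta g|/\varepsilon)^{1/3}.
\end{equation}
Given $R>0$, call a collision \emph{short} if $\rho=1$ and $|x-y|\le R$. The short collisions of any tower extending the basic one form a compact set.

\begin{lemma}\label{poly}
Let $R,\gamma>0$, and let $p$ be an odd polynomial in the variables of a tower that extends the basic tower. After finitely many steps \eqref{step}, there is a cubic form $g$ with $|\delta g-\delta p|\le\gamma$ on all short collisions.
\end{lemma}
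\begin{proof}
Call $p$ \emph{attainable} if the conclusion holds for every $\gamma$. Linear combinations of attainable polynomials are attainable. If $p$ is attainable, one more step with small $\varepsilon$ gives a variable $a$ with $\delta a$ arbitrarily close to $\delta p$, by \eqref{est}. The values of $a$ on short collisions are then at most $1+\max|\delta p|$ in absolute value, whatever the precision. For $i,j\le J$ we have $\delta\sigma_i=\delta\sigma_j=0$. So the cubic form $\sigma_i\sigma_ja$ shows that $\sigma_i\sigma_jp$ is attainable.

It suffices to treat a product $p$, of odd total degree, of $e$ variables and a monomial in $\sigma_1,\dots,\sigma_J$. We use induction on $e$, for all towers at once. Cubic forms are attainable, and so are linear forms, after multiplication by $\rho^2=1$. Multiplying by pairs $\sigma_i\sigma_j$ settles the cases $e\le3$.

For $e\ge4$, write $p=p'uv$, where $u,v$ are variables. By induction we can add variables $a,b_1,\dots,b_J$ such that $\delta(p'-a)$ and $\delta(\sigma_iuv-b_i)$ are arbitrarily small. The functions $p'-a$ and $\sigma_iuv-b_i$ have bounds that do not depend on the precision. When $\rho=1$,
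\[
\sum_{i=1}^J\sigma_i(p'-a)(\sigma_iuv-b_i)
=p-\Big(auv-\sum_{i=1}^J\sigma_iab_i\Big)-\sum_{i=1}^J\sigma_ip'b_i.
\]
Thus $\delta$ of the left side is arbitrarily small. The expression in large parentheses is a cubic form. Each term of the last sum is a product of $e-1$ variables and a monomial in the $\sigma_i$, so it is attainable by induction. Hence $p$ is attainable.
\end{proof}

The form given by Lemma \ref{poly} may be very large on collisions that are not short. A chain of cube roots removes this difficulty.

\begin{prop}\label{cubic}
If $\kappa^2\equiv1\pmod{48}$, there is a separating cubic map of degree $\kappa$.
\end{prop}
\begin{proof}
Since a reflection changes the sign, it suffices to take $\kappa>0$ and obtain degree $\pm\kappa$. By Lemma \ref{corr}, there is $c_1>0$ with $|\delta(\Phi+C)|\ge c_1$ on all collisions with $\rho=1$. For bounded $|x-y|$ this follows from compactness, and for large $|x-y|$ from item (i) of that lemma. Choose constants in this order:
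\begin{gather*}
\gamma=\min\Big\{1,\frac{c_1}{3\sqrt k}\Big\},\qquad
\Lambda=1+2\sup|C|,\qquad
\varepsilon=\frac{\gamma}{\Lambda^3},\qquad
L=\prod_{j=1}^\infty\Big(\frac{2^{j+2}}{\varepsilon}\Big)^{3^{-j}}<\infty,\\
R\ge\max\{1,1/\eta\}\quad\text{with}\quad cR^2>2L\sqrt k.
\end{gather*}

Fix a component $C_i$ of $C$. It is odd, so it can be approximated uniformly by odd polynomials on the compact symmetric set of endpoints of short collisions. By Lemma \ref{poly}, after extending the tower, there is a cubic form $g$ with $|\delta g-\delta C_i|\le\gamma$ on short collisions. In particular $|\delta g|\le\Lambda$ there. On all collisions, $|\delta g|\le K|x-y|^3$ for some constant $K\ge1$.

Choose $r\ge1$ with $K^{3^{-r}}\le2$. Add new variables $b_r,b_{r-1},\dots,b_1$ by steps \eqref{step}, using the parameter $2^{-j}\varepsilon$ for $b_j$. The input of $b_r$ is $g$, and the input of $b_j$ for $j<r$ is $\rho^2b_{j+1}$. On short collisions, the first two estimates in \eqref{est} give $|\delta b_1-\delta g|\le\varepsilon\Lambda^3=\gamma$. Hence
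\begin{equation}\label{short}
|\delta b_1-\delta C_i|\le2\gamma.
\end{equation}
On collisions with $\rho=1$ and $|x-y|\ge R$, the third estimate gives
\begin{equation}\label{long}
|\delta b_1|\le L\big(K|x-y|^3\big)^{3^{-r}}\le2L|x-y|.
\end{equation}
Put $H_i=\rho^2b_1$. Doing this for $i=1,\dots,k$ defines a vector $H$ of cubic forms that vanishes where $\rho=0$.

Consider a collision of the final tower. If $\rho=0$, then $\delta(\Phi+H)=\delta\Phi\ne0$ by Lemma \ref{corr}(i). Otherwise scale it so that $\rho=1$. If it is short, \eqref{short} gives
\[
|\delta(\Phi+H)|\ge c_1-2\gamma\sqrt k>0.
\]
If it is not short, Lemma \ref{corr}(i) and \eqref{long} give
\[
|\delta(\Phi+H)|\ge c|x-y|^3-2L\sqrt k\,|x-y|>0.
\]
Lemma \ref{tower} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The implication (ii)$\Rightarrow$(i) is clear, and (i)$\Rightarrow$(iii) follows from Propositions \ref{basic} and \ref{nec}. Assume (iii). Proposition \ref{cubic} and products with $t\mapsto t^3$ give, in every large dimension $n$, a separating cubic map $f$ of degree $\kappa$. After a reflection if necessary, its degree is $(-1)^n\kappa$. Since $m$ is even, $|x|^{m-4}f(x)=\A x^{m-1}$ for some $\A\in T(m,n)$. By Proposition \ref{basic}, $\{\A,\A\}$ is a $\mathbf P$ tensor pair of degree $\kappa$.
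\end{proof}

\subsection{The number of solutions}
\begin{corollary}
Suppose that $\{\A,\B\}$ is joined to a pair with equal tensors by a path of $\mathbf P$ tensor pairs. Then $\deg(\A,\B)^2\equiv1\pmod{48}$. Consequently, either $\deg(\A,\B)=\pm1$, or {\rm HTCP}$(\A,\B,q)$ has at least seven solutions for almost every $q$. In each even order $m\ge4$ and for each integer $r$, some $\mathbf P$ tensor pair $\{\A,\A\}$ has at least $r$ solutions for almost every $q$.
\end{corollary}
\begin{proof}
The congruence follows from (D1) and Propositions \ref{basic} and \ref{nec}. The set $\{x\wedge y=0\}$ is a union of $2^n$ orthants of dimension $n$, and $\A x^{m-1}-\B y^{m-1}$ is polynomial on each. By Sard's theorem, almost every $q$ is a regular value on every orthant and avoids the images of their boundaries. For such $q$, each solution contributes $\pm1$ to $\deg(\A,\B)$. So there are at least $|\deg(\A,\B)|$ solutions. The last statement now follows from Theorem \ref{main}.
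\end{proof}

\section{Conclusion}
For each even order $m\ge4$, the degrees of the $\mathbf P$ tensor pairs with equal tensors, over all dimensions, are the solutions of $\kappa^2\equiv1\pmod{48}$. For continuous maps that separate opposite facets of a cross-polytope, the modulus is $24$. Beyond Borsuk's parity condition, every obstruction comes from triples of pairwise opposite vectors.

Two questions remain. Our construction uses compactness and gives no explicit bound on the dimension, so we do not know the least dimension in which degree $7$ occurs. Also, the obstructions use the symmetry between the two tensors, and we have not treated $\mathbf P$ tensor pairs that cannot be deformed to a pair with equal tensors.

\end{document}
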